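\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\ltgc}{local-to-global consistency property}

\title{{\bf Consistency, Acyclicity, and Unit Tuples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Whether local data that agree two at a time can be assembled into a global
object depends on how the pieces overlap. Atserias and Kolaitis (2020) settled
this question for finitely supported relations with values in a positive
semiring, compared up to normalization: pairwise consistency guarantees global
consistency exactly when the sets of attributes form an acyclic hypergraph. We
give a simpler proof of their theorem, assuming, as one must, that attributes
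can take at least two values. The main change is in the cyclic case. The known
proof reduces the hypergraph step by step to a uniform and regular one, builds
Tseitin relations there, and carries them back. We write down a counterexample
on the given hypergraph, using only the characteristic tuples of suitable
disjoint sets of attributes. In the acyclic case, we shorten the known argument
to a single identity and an induction. As in the original proof, the classical
equivalences between the structural descriptions of acyclicity are quoted; the
equivalence with the running intersection property is also proved without them.
\end{abstract}

\section{Introduction}

Three coins cannot all show different faces, although any two of them can. The
same tension between the local and the global appears when one tries to recover
a probability distribution from its marginals, a database from its projections,
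or a hidden-variable model from compatible measurements. In each case the data
are attached to overlapping sets of attributes, and these sets form a
hypergraph. The hypergraph has the \emph{\ltgc} if data that are consistent in
pairs are always consistent as a whole.

Which hypergraphs have this property? For probability distributions,
Vorob'ev~\cite{Vor62} showed that they are the ones he called regular. For
database relations, Beeri, Fagin, Maier, and Yannakakis~\cite{BFMY83} showed
that they are the acyclic ones. Atserias and Kolaitis~\cite{AK20} derived both
results from one theorem about $K$-relations, in which tuples carry values from
a positive semiring~$K$ and relations are compared up to non-zero scalar
factors. Their theorem says that, for every such~$K$, the \ltgc{} is equivalent
to acyclicity, to four other classical conditions, and to Vorob'ev regularity.

The harder half of their proof shows that every cyclic hypergraph carries a
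counterexample. It first identifies two families of minimal cyclic hypergraphs.
It then shows that the \ltgc{} survives the deletion of a vertex, and also the
deletion of a covered hyperedge. Finally, it builds relations out of congruences
modulo~$d$ on hypergraphs that are uniform and $d$-regular, and counts solutions
to verify pairwise consistency. Their later proofs for bags~\cite{AK21} and for
positive monoids~\cite{AK23} follow the same plan, and we know of no simpler
published argument that covers all positive semirings.

We prove the same theorem without the deletion lemmas, without uniformity and
regularity, and without counting solutions of congruences. The idea fits in a
few lines. A cyclic hypergraph has $n\geq 3$ disjoint connected sets of
vertices, or \emph{blocks}, such that any $n-1$ of them are met by one hyperedge
but all~$n$ are not. Each hyperedge chooses a block that it misses and receives
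the characteristic tuples of the other blocks. Two of the resulting relations
are reconciled by merging the two chosen blocks. A global tuple, however, would
yield $n$ bits of which every $n-1$ contain exactly one~$1$, and no such bits
exist. For $n=3$, these bits are the three coins.

The counterexample is also smaller. On the hypergraph of all $(n-1)$-element
subsets of $n$ attributes, the construction in~\cite{AK20} needs $n-1$ values
per attribute and $(n-1)^{n-2}$ tuples per relation. Ours needs two values and
$n-1$ tuples. Accordingly, our only assumption about domains is that each has at
least two elements.

Several ingredients come from earlier work. For acyclic hypergraphs, we use the
product formula of~\cite{Vor62}, in the division-free form of~\cite{AK20},
together with the usual induction. All we add is to rescale first, which makes
the formula symmetric and removes the need for a theory of joins. Our blocks
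describe a simplex boundary obtained by deletions and contractions. Such
\emph{pseudo-minors} of cyclic hypergraphs were used by Carmeli and
Kr\"oll~\cite{CK18}, following Brault-Baron (see also~\cite{BB16}), to prove
lower bounds for query evaluation. Tuples with a single non-zero entry are
familiar as well. They occur in Specker's triangle~\cite{LSW11}, in the hard
join instances of~\cite[Example~2.2]{NPRR12}, and, as far as we recall, in the
Boolean counterexample of~\cite{BFMY83}. The contribution here is to place such
tuples on blocks so that one direct argument handles every cyclic hypergraph and
every positive semiring.

\section{Valued Relations and Their Marginals}

In this section we fix the setting, which is that of~\cite{AK20}.

\paragraph{Attributes and Tuples}
Every attribute has a domain with at least two elements, two of which we name
$0$ and~$1$. For a finite set~$X$ of attributes, an \emph{$X$-tuple}~$t$ assigns
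to each attribute in~$X$ an element of its domain, and $t[Y]$ is the restriction
of~$t$ to $Y\subseteq X$. We abbreviate $X\cup Y$ to~$XY$.

\paragraph{Positive Semirings and $K$-Relations}
Throughout, $K$ is a \emph{positive semiring}: a commutative semiring with
$0\neq 1$ in which sums and products of non-zero elements are non-zero. A
\emph{$K$-relation}~$R(X)$ is a map from the $X$-tuples to~$K$ whose
\emph{support} $R'=\{t : R(t)\neq 0\}$ is finite. Its \emph{marginal} on
$Y\subseteq X$ is the $K$-relation given by
\[
  R[Y](u) := \sum_{t\in R' \,:\, t[Y]=u} R(t).
\]
Regrouping the sum shows that $R[Y][Z]=R[Z]$ for $Z\subseteq Y$. By positivity,
the support of $R[Y]$ is $\{t[Y] : t\in R'\}$.

\paragraph{Equivalence and Consistency}
We write $R\equiv S$ if $aR=bS$ for some non-zero $a,b\in K$. This is an
equivalence relation, because $aR=bS$ and $cS=dT$ give $acR=bdT$. It is
preserved by marginals, because $(aR)[Y]=a(R[Y])$. Equivalent $K$-relations have
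the same support, because $(aR)'=R'$ for $a\neq 0$. These facts will be used
without further mention.

A collection $R_1(X_1),\ldots,R_m(X_m)$ is \emph{globally consistent} if some
$K$-relation~$T$ over $X_1\cup\cdots\cup X_m$, called a \emph{witness},
satisfies $T[X_i]\equiv R_i$ for all~$i$. When $m=2$, we just say
\emph{consistent}. A collection is \emph{pairwise consistent} if every two of
its members are consistent.

\section{Consistency of a Pair of $K$-Relations}

We need only one fact about pairs.

\begin{lemma}\label{lem:pair}
Let $R(X)$ and $S(Y)$ be $K$-relations and let $Z=X\cap Y$. Then $R$ and $S$ are
consistent if and only if $R[Z]\equiv S[Z]$.
\end{lemma}

\begin{proof}
If $T$ is a witness, then $R[Z]\equiv T[Z]\equiv S[Z]$. For the converse, we may
replace $R$ and~$S$ by non-zero multiples and so assume that $R[Z]=S[Z]=:M$.
Let $c\neq 0$ be the product of the values $M(v)$ over $v\in M'$, and let $c_u$
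be the same product over $v\in M'\setminus\{u\}$. For each $XY$-tuple~$t$, put
\[
  T(t) := R(t[X])\,S(t[Y])\,c_{t[Z]}.
\]
Fix an $X$-tuple~$x$ and let $u=x[Z]$. Extending $x$ to~$XY$ amounts to
extending $u$ to~$Y$, so
\[
  T[X](x) = R(x)\,M(u)\,c_u = c\,R(x),
\]
where the last equality holds because either $R(x)=0$ or $u\in M'$. Thus
$T[X]=cR$, and by symmetry $T[Y]=cS$.
\end{proof}

\section{Consistency of a Collection of $K$-Relations}

We first recall the structural notions in the theorem, and then prove its two
directions.

\subsection{Acyclic Hypergraphs}

A \emph{hypergraph}~$H$ is a finite non-empty family of finite non-empty sets of
attributes, its \emph{hyperedges}. Their union~$V$ is the set of
\emph{vertices}. Two vertices are adjacent in the \emph{primal graph} if they
are distinct and share a hyperedge. Cliques, cycles, and connectivity refer to
this graph. The \emph{reduction} of~$H$ consists of its maximal hyperedges, and
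$H[W]$ consists of the non-empty intersections of its hyperedges with
$W\subseteq V$.

\paragraph{Structural Properties}
A hypergraph is \emph{acyclic} if its reduction~$G$ satisfies the following:
whenever the reduction of some $G[W]$ is connected and has at least two
hyperedges, it can be disconnected by removing the intersection of two distinct
hyperedges. A hypergraph is \emph{conformal} if each clique lies in a hyperedge,
and \emph{chordal} if each cycle of length at least four has a chord. It has the
\emph{running intersection property} if its hyperedges can be listed as
$X_1,\ldots,X_m$ so that, for each $i\geq 2$, the set
$X_i\cap(X_1\cup\cdots\cup X_{i-1})$ lies in some $X_j$ with $j<i$. A \emph{join
tree} is a tree on the hyperedges in which those containing any given vertex
form a subtree. Finally, \emph{Graham's algorithm accepts} a hypergraph if all
vertices can be removed by repeatedly deleting a vertex that lies in only one
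hyperedge, or a hyperedge that lies in another one.

The only result we quote is the following one, which is quoted in~\cite{AK20} as
well. It makes no mention of relations.

\begin{theorem}[Structural part of Theorem~3.4 in~\cite{BFMY83}]\label{thm:bfmy}
For a hypergraph, the following are equivalent: being acyclic, being conformal
and chordal, having the running intersection property, having a join tree, and
being accepted by Graham's algorithm.
\end{theorem}

\subsection{Global Consistency over Positive Semirings}

We say that $H$ has the \emph{\ltgc{} for $K$-relations} if every pairwise
consistent collection $(R_X(X) : X\in H)$ of $K$-relations is globally
consistent.

\begin{lemma}\label{lem:rip}
If $H$ has the running intersection property, then $H$ has the \ltgc{} for
$K$-relations.
\end{lemma}

\begin{proof}
Let $X_1,\ldots,X_m$ be a running intersection listing, and let
$R_1(X_1),\ldots,R_m(X_m)$ be pairwise consistent. We find a witness~$T_i$ for
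$R_1,\ldots,R_i$ by induction, starting from $T_1=R_1$. For $i\geq 2$, the
attributes common to $T_{i-1}$ and~$R_i$ form a set $Z=X_i\cap X_j$ with $j<i$.
By Lemma~\ref{lem:pair}, we have $T_{i-1}[Z]\equiv R_j[Z]\equiv R_i[Z]$, and
hence the pair $T_{i-1},R_i$ has a witness~$T_i$. Then $T_i[X_i]\equiv R_i$, and
$T_i[X_k]\equiv T_{i-1}[X_k]\equiv R_k$ for $k<i$.
\end{proof}

\paragraph{Hollow Families}
A \emph{hollow family} of~$H$ consists of $n\geq 3$ pairwise disjoint connected
sets $B_1,\ldots,B_n$ of vertices, its \emph{blocks}, such that
\begin{enumerate}\itemsep=0pt
\item[(H1)] every hyperedge misses some block;
\item[(H2)] for every~$i$, some hyperedge meets all blocks other than~$B_i$.
\end{enumerate}

\begin{lemma}\label{lem:hollow}
If $H$ is not conformal or not chordal, then $H$ has a hollow family.
\end{lemma}

\begin{proof}
If $H$ is not conformal, take a minimal clique that lies in no hyperedge. It has
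at least three vertices, and their singletons form a hollow family.

If $A_1,\ldots,A_k$ is a chordless cycle with $k\geq 4$, take the blocks
$\{A_1\}$, $\{A_2\}$, $\{A_3,\ldots,A_k\}$. Condition (H1) holds because $A_1$
and~$A_2$ have no common neighbor on the cycle. Hyperedges containing the pairs
$A_2A_3$, $A_kA_1$, and $A_1A_2$ give (H2).
\end{proof}

\paragraph{The Unit-Tuple Construction}
The next lemma is the heart of the proof.

\begin{lemma}\label{lem:unit}
If $H$ has a hollow family, then $H$ does not have the \ltgc{} for
$K$-relations.
\end{lemma}

\begin{proof}
Let $B_1,\ldots,B_n$ be the blocks, and let $e_j$ be the $V$-tuple that is $1$
on~$B_j$ and $0$ elsewhere. Let $U_i$ be the $K$-relation over~$V$ that has
value~$1$ on the tuples $e_j$ with $j\neq i$, and value~$0$ on all other tuples.
For each hyperedge~$X$, use (H1) to choose a block $B_{i(X)}$ that $X$ misses,
and put
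\[
  R_X := U_{i(X)}[X].
\]

\noindent\textit{Pairwise consistency.}
Let $X$ and $Y$ be hyperedges, with $i=i(X)$ and $k=i(Y)$. If $i=k$, then
$U_i[XY]$ is a witness for $R_X$ and~$R_Y$. Otherwise, let $W$ be obtained from
$U_i$ by replacing the tuple~$e_k$ with $e_i+e_k$. The same~$W$ is obtained from
$U_k$ by replacing~$e_i$ with $e_i+e_k$. Since $e_i$ vanishes on~$X$ and $e_k$
vanishes on~$Y$, we have $W[X]=U_i[X]=R_X$ and $W[Y]=U_k[Y]=R_Y$. So $W[XY]$ is
a witness.

\medskip\noindent\textit{Global inconsistency.}
Suppose that $T$ is a witness for all the~$R_X$. Their supports are non-empty,
so there is a tuple $t\in T'$. For every hyperedge~$X$ we have $t[X]\in R_X'$,
that is,
\begin{equation}\label{eq:local}
  t[X]=e_j[X] \quad\text{for some } j\neq i(X).
\end{equation}
In particular, $t$ agrees on any two adjacent vertices of the same block. As
blocks are connected, $t$ has a constant value $b_j\in\{0,1\}$ on each~$B_j$.
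Now fix~$i$ and take a hyperedge~$X$ as in (H2). Then $i(X)=i$, and since $X$
meets all other blocks, (\ref{eq:local}) says that exactly one $b_j$ with
$j\neq i$ equals~$1$. Adding over all~$i$ gives $(n-1)(b_1+\cdots+b_n)=n$ in the
integers, which is impossible for $n\geq 3$.
\end{proof}

\begin{example}
If $H$ consists of all $(n-1)$-element subsets of $n\geq 3$ attributes, the
blocks are singletons and $R_X$ consists of the $X$-tuples with exactly one~$1$.
If $H$ is the cycle $AB,BC,CD,DA$, take the blocks $\{A\},\{B\},\{C,D\}$. The
four relations then say that $A\neq B$, $B\neq C$, $C=D$, and $D\neq A$.
\end{example}

\paragraph{Vorob'ev Regularity}
One more condition appears in the theorem. The \emph{complex} of~$H$ is the
family of all subsets of its hyperedges, and the maximal members of a complex
are its \emph{facets}. A facet is \emph{extreme} if, among its intersections
with the other facets, all the maximal ones coincide. A vertex of a facet is
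\emph{proper} if it lies in no other facet. We call $H$ \emph{Vorob'ev regular}
if all vertices of its complex can be removed by repeatedly deleting the proper
vertices of an extreme facet.

\begin{lemma}\label{lem:vorobev}
A hypergraph is Vorob'ev regular if and only if it is acyclic.
\end{lemma}

\begin{proof}
Graham's algorithm can imitate each deletion step: it discards the non-maximal
hyperedges, after which every proper vertex lies in only one hyperedge and can
be deleted. So a Vorob'ev regular hypergraph is acyclic, by
Theorem~\ref{thm:bfmy}.

Conversely, if $H$ is acyclic, then so is its reduction, and
Theorem~\ref{thm:bfmy} gives a running intersection listing $X_1,\ldots,X_m$ of
the facets. If $m=1$, one step removes all vertices. Otherwise, some $X_m\cap
X_j$ with $j<m$ contains every $X_m\cap X_i$ with $i<m$. Hence $X_m$ is extreme,
and its proper vertices are those outside~$X_j$. Deleting them leaves the
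complex with facets $X_1,\ldots,X_{m-1}$, and we conclude by induction on~$m$.
\end{proof}

We can now assemble the main result of Atserias and Kolaitis.

\begin{theorem}[Theorem~4 in~\cite{AK20}]\label{thm:main}
For every positive semiring~$K$ and every hypergraph~$H$ whose attributes have
at least two values each, the following are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(a)] $H$ is acyclic.
\item[(b)] $H$ is conformal and chordal.
\item[(c)] $H$ has the running intersection property.
\item[(d)] $H$ has a join tree.
\item[(e)] Graham's algorithm accepts~$H$.
\item[(f)] $H$ is Vorob'ev regular.
\item[(g)] $H$ has the \ltgc{} for $K$-relations.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (a)--(f) are equivalent by Theorem~\ref{thm:bfmy} and
Lemma~\ref{lem:vorobev}. Lemma~\ref{lem:rip} shows that (c) implies~(g).
Lemmas~\ref{lem:hollow} and~\ref{lem:unit} show that (g) implies~(b).
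\end{proof}

For the Boolean semiring, $\equiv$ is equality and we recover the theorem of
Beeri et al. Vorob'ev's theorem for finitely supported distributions is the case
$K=\mathbb{R}^{\geq 0}$. Indeed, a witness for a collection of distributions,
once scaled to total mass one, has exactly those distributions as marginals. In
the other direction, the relations $R_X$ and their pairwise witnesses all become
distributions after division by $n-1$.

\subsection{Running Intersections without the Structural Theorem}

The proof of Theorem~\ref{thm:main} is complete. To confirm that its substance
does not reside in Theorem~\ref{thm:bfmy}, we add a direct argument that can
take the place of both that theorem and Lemma~\ref{lem:hollow} in the
equivalence of (c) and~(g). It is the usual greedy way of growing a tree
decomposition in the absence of a bramble (compare~\cite{AGG07}).

\begin{proposition}\label{prop:greedy}
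If $H$ has no hollow family, then $H$ has the running intersection property.
\end{proposition}

\begin{proof}
Consider any family of disjoint non-empty connected sets, every two of which are
met by a common hyperedge. Then some hyperedge meets them all, for otherwise a
minimal subfamily that no hyperedge meets in full would be hollow.

Write $N(C)$ for the set of vertices outside~$C$ with a neighbor in~$C$. We list
hyperedges one at a time, starting with an arbitrary one, and let $U$ be the
union of those listed so far. We maintain the following invariant, which is
trivial at the start: every hyperedge contained in~$U$, and every set $N(C)$
with $C$ a connected component of $V\setminus U$, lies in some listed hyperedge.

If $U\neq V$, take such a component~$C$. By the invariant, $N(C)$ is a clique.
The first paragraph, applied to $C$ and the singletons of $N(C)$, gives a
hyperedge $Y\supseteq N(C)$ that meets~$C$. Every hyperedge that meets~$C$ lies
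in $D:=C\cup N(C)$. Hence $Y\cap U=N(C)$, which lies in a listed hyperedge, and
we list $Y$ next. A hyperedge contained in $U\cup Y$ but not in~$U$ meets~$C$,
so it lies in $D\cap(U\cup Y)=Y$. Each new component~$C_0$ is a subset of~$C$,
so likewise $N(C_0)\subseteq D\cap(U\cup Y)=Y$. The invariant is thus preserved.
Once $U=V$, it allows us to append the remaining hyperedges in any order.
\end{proof}

\section{Concluding Remarks}

We end with two comments on the hypotheses.

\begin{itemize}
\item The pairwise witnesses in Lemma~\ref{lem:unit} have the required marginals
  exactly, with no rescaling, and the proof never multiplies elements of~$K$. It
  therefore works for any non-trivial positive commutative monoid, with equality
  in place of~$\equiv$ and any fixed non-zero element in place of the unit. This
  reproves the necessity of acyclicity in that
  setting~\cite[Theorem~2]{AK23}, again with two values per attribute.
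  Sufficiency fails for some such monoids, as shown in the same paper.

\item The assumption on domains cannot be dropped. If all domains are
  singletons, then a collection is pairwise consistent only if its members are
  all zero or all non-zero, and in both cases it is globally consistent,
  whatever the hypergraph.
\end{itemize}

\end{document}
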